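# A sharp universal bound for mean-field nestedness maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The species of a bipartite network can be ranked by minimizing a nestedness cost, in which each link pays its weight times the product of the ranks of its ends. Mariani, Mazzilli, Patelli and Morone derived mean-field equations for this problem and left open how far their solutions can be from the optimum. Here we determine the worst case exactly. On every network with nonnegative weights, every zero-temperature solution costs at most $1/(\pi-3)\approx7.06$ times the optimum. At positive temperature the same bound holds up to an explicit thermal term. From any starting ranking, the iteration reaches this bound, to any fixed accuracy, in logarithmically many steps. The constant cannot be lowered, even for binary networks, and on weighted networks annealing does not improve it. Furthermore, at every temperature, every solution gives the true free energy, measured relative to a uniformly random ranking, within an absolute constant factor. In contrast, the degree, fitness-complexity and minimal extremal rankings can miss the optimum by unbounded factors.

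## I. Introduction

In many ecological and economic networks, specialists interact with subsets of the partners of generalists. This pattern, called nestedness, becomes visible once the rows and columns of the adjacency matrix are suitably ordered [1, 2]. Measuring it therefore requires a search over permutations, and the measurement is only as reliable as the search.

Mariani et al. [3] wrote this nestedness maximization problem (NMP) as a Quadratic Assignment Problem (QAP). From its partition function they derived self-consistent equations for the ranks. On 47 mutualistic networks, iterating these equations outperformed three standard network metrics. They proposed that the fixed point gives the optimal ranking of an arbitrary network, and deferred the study of convergence and bounds.

General theory offers no such guarantee. The QAP cannot be approximated within any constant unless P = NP [4], and alternating minimization of a bilinear cost can stop at arbitrarily poor solutions [5]. Mean-field theory is usually justified by weak, dense interactions, whereas ecological networks are sparse and heterogeneous.

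Here we show that the NMP is an exception. Its mean-field solutions need not be optimal, but at zero temperature none of them is worse than the optimum by more than the factor $1/(\pi-3)$, whatever the network. We construct networks that approach this factor, including weighted networks on which annealing is driven into a poor solution. We also prove a constant-factor bound for the free energy, uniform over networks, temperatures and solutions.

## II. Problem formulation

Let $A$ be a nonzero $N\times M$ matrix with nonnegative entries. A ranking consists of a permutation $r$ of $1,\dots,N$ and a permutation $c$ of $1,\dots,M$. The cost of Ref. [3] and its minimum are

$$E(r,c)=\sum_{i,a}A_{ia}r_ic_a,\qquad E^*=\min_{r,c}E(r,c).\tag{1}$$

Mean-field theory replaces the permutations by doubly stochastic (DS) matrices $X$ and $Y$. These define mean ranks and fields,

$$\rho_i=\sum_kX_{ik}k,\qquad \sigma_a=\sum_kY_{ak}k,\qquad h=A\sigma,\qquad g=A^t\rho .$$

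We write $E(\rho,\sigma)=\rho^tA\sigma$.

Given $\sigma$, the **row update** at inverse temperature $\beta$ sets

$$X_{ik}=u_i\,e^{-\beta h_ik}\,v_k,\tag{2}$$

where the positive vectors $u,v$ make $X$ doubly stochastic [6]. We take this normalization to be exact at each update. The column update is defined in the same way from $g$. A **solution** is a pair $(X,Y)$ in which each matrix is an update of the other. These are the saddle-point equations of Ref. [3].

At $\beta=\infty$, an update sorts the species by decreasing field, with ties broken arbitrarily. A zero-temperature solution is thus a ranking that no exchange of two rows or two columns can improve.

By convexity, the matrix (2) minimizes $\beta\,h\cdot\rho+D(X)$ over DS matrices, where

$$D(X)=\sum_{i,k}X_{ik}\ln(NX_{ik})\in[0,N\ln N].$$

For $h\ge0$, let $\mathcal N(s)$ count the indices with $h_j>s$. Sorting gives

$$\Lambda(h):=\min_r h\cdot r=\frac12\int_0^\infty\mathcal N(s)\,[\mathcal N(s)+1]\,ds.\tag{3}$$

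Comparing (2) with the sorted ranking, we see that the updated mean ranks satisfy

$$\Lambda(h)\le h\cdot\rho\le\Lambda(h)+\frac{N\ln N}{\beta}.\tag{4}$$

To **read out** integer ranks from $(\rho,\sigma)$, we perform a row update and then a column update at $\beta=\infty$. This never increases the cost.

Ref. [3] instead sorts $\rho$ and $\sigma$ separately. At a solution, that costs at most $2E(\rho,\sigma)$. Indeed, sorting $\rho$ orders the rows by field, and sorting $\sigma$ gives $c_a\le2\sigma_a$, because the $c_a$ smallest mean ranks sum to at least $c_a(c_a+1)/2$.

## III. Bounding the saddle points

Set

$$\kappa=\frac\pi2-1,\qquad \alpha=\frac1{2\kappa-1}=\frac1{\pi-3},\qquad \theta=\frac{N\ln N+M\ln M}{\beta},$$

with $\theta=0$ at $\beta=\infty$. Our basic tool is the following inequality, valid for all mean ranks $\rho,\sigma$:

$$\boxed{\ \kappa\,\big[\Lambda(A\sigma)+\Lambda(A^t\rho)\big]\le E(\rho,\sigma)+E^*\ }\tag{5}$$

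It is proved in Supplementary Sec. VII. Since $2\kappa>1$, it says that whenever the cost is far above the optimum, sorting one of the two sides removes a fixed fraction of it.

**Theorem 1.** *Let $A\ge0$ and $0<\beta\le\infty$.*

*(a) Every solution satisfies $E^*\le E(\rho,\sigma)\le\alpha(E^*+\kappa\theta)$.*

*(b) Start from any DS matrices and update rows and columns alternately. The cost $E_t$ after $t\ge1$ updates satisfies*

$$E_t\le\alpha(E^*+\kappa\theta)+\lambda^{t-1}NM\,E^*,\qquad\lambda=\frac{4-\pi}{\pi-2}<0.76 .$$

**Proof.** The lower bound in (a) follows by reading out a ranking. At a solution, (4) holds on both sides. Then (5) gives $\kappa(2E-\theta)\le E+E^*$, which is the upper bound.

For (b), apply (5) to the state after update $t$. By (4), one of its two $\Lambda$ terms controls $E_t$ and the other controls $E_{t+1}$. Hence

$$\kappa(E_t+E_{t+1}-\theta)\le E_t+E^* .$$

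With $\bar E=\alpha(E^*+\kappa\theta)$, this reads $E_{t+1}-\bar E\le\lambda(E_t-\bar E)$. Finally, $E_1\le NM\sum_{i,a}A_{ia}\le NME^*$. ∎

In particular, $\lceil1+4\ln(NM/\varepsilon)\rceil$ sorting steps give a ranking of cost at most $(\alpha+\varepsilon)E^*$, for $0<\varepsilon<1$. Each step needs one matrix-vector product and one sort, so the running time is nearly linear in the size of the network. The bound holds whether or not the iterates have converged.

The saddle point was introduced to approximate the partition function $Z(\beta)=\sum_{r,c}e^{-\beta E(r,c)}$, so it is natural to test it at all temperatures. Define the true and mean-field free energies, in units of the temperature and relative to a uniformly random ranking, by

$$F^*=-\ln\frac{Z(\beta)}{N!\,M!},\qquad F(X,Y)=\beta E(\rho,\sigma)+D(X)+D(Y).$$

**Theorem 2.** *For every $A\ge0$, every $0<\beta<\infty$ and every solution $(X,Y)$,*

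$$F^*\le F(X,Y)\le700\,F^*.$$

There is no additive error, and the solution need not be stable or minimize $F$. We have not optimized the constant. The proof is in Supplementary Sec. VIII.

## IV. Worst-case networks

The constant in Theorem 1 is exact.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) Some binary network has a zero-temperature solution of cost at least $(\alpha-\varepsilon)E^*$.*

*(b) For any $0<\beta_0\le\beta_1<\infty$, some weighted network has the following property. Start from any solution at any $\beta\in[\beta_0,\beta_1]$, perform any sequence of updates at inverse temperatures at least $\beta_0$, and read out a ranking. Its cost is at least $(\alpha-\varepsilon)E^*$.*

Part (b) covers every increasing annealing schedule that reaches a solution somewhere in the prescribed window. Neither slow cooling nor restarting from high temperature avoids the poor ranking.

The number $\pi$ arises as follows. If all fields are equal, a species carries a share of the cost proportional to its rank. The $t$-quantile of the cost then sits at relative rank $\sqrt t$. Link row quantile $t$ to column quantile $1-t$. Rearranging one side gains nothing, but reversing both sides multiplies the cost by

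$$\int_0^1\Big(\frac1{\sqrt t}-1\Big)\Big(\frac1{\sqrt{1-t}}-1\Big)\,dt=\pi-3.\tag{6}$$

Supplementary Sec. IX turns this calculation into a proof.

The three network metrics benchmarked in Ref. [3] obey no bound of this kind (Supplementary Sec. VI).

**Proposition 4.** *For each of the degree, fitness-complexity and minimal extremal rankings, the ratio $E(r,c)/E^*$ is unbounded over binary networks.*

## V. Conclusions

The mean-field equations do not solve the NMP exactly, but their worst-case ratio at zero temperature is exactly $1/(\pi-3)$. This separates them rigorously from the standard network metrics. It also means that every zero-temperature solution certifies the lower bound $E^*\ge(\pi-3)E$.

The constant describes this method, and we do not claim that it is the best attainable in polynomial time. The best constant in Theorem 2 remains open, as does the reason why empirical networks appear to be much easier than the worst case.

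---

# Supplementary Information

## VI. Related works

### A. Local search and mean-field theory

The NMP is a bilinear assignment problem. For nonnegative costs, Sokol et al. [7] bound a pair-exchange local optimum by $2NM/(N+M)$ times the *average* cost. Theorem 1 compares with the *minimum* and is independent of size. Constant bounds for local optima are known in other ordering problems, such as pipelined set cover [8]. Our use of a single inequality between a stationary state and the optimum follows the smoothness method from the study of the price of anarchy [9].

Equation (2) is a form of softassign, whose convergence to stationary points was studied in Ref. [10]. General mean-field error bounds [11, 12] are additive and depend on norms of the interaction matrix, whereas Theorem 2 is multiplicative and uniform in $A$.

### B. Degree, fitness-complexity and the minimal extremal metric

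Fitness-complexity (FC) [13] iterates $f_i=\sum_aA_{ia}q_a$ and $q_a=(\sum_iA_{ia}/f_i)^{-1}$ from uniform scores. The minimal extremal metric (MEM) [14] uses $q_a=\min\{f_i:A_{ia}=1\}$ instead. In both cases, rows are ranked by decreasing $f$ and columns by increasing $q$ after many iterations. Normalizing the scores does not affect this order.

**Proof of Proposition 4.** Consider a complete component $K_{p,p'}$ with $p$ rows and $p'$ columns. One round multiplies its scores by $p'/p$ under FC and by $p'$ under MEM.

First take the disjoint union of $K_{2,m}$, $K_{m,2}$ and $n$ single links, with $m=n^2$. Placing the hubs first and the single links next costs $O(m^2)$. The degree ranking puts both ends of each single link beyond rank $m$. MEM puts the two columns of $K_{m,2}$ beyond rank $n$. Both rankings cost at least $nm^2$.

Next take $K_{d,d}$ together with $m$ copies each of $K_{1,2}$ and $K_{2,1}$, where $d=n^3$ and $m=n^4$. Placing $K_{d,d}$ first costs $O(d^4+m^3)=O(n^{12})$. FC places it beyond rank $m$ on both sides, at a cost of at least $d^2m^2=n^{14}$. ∎

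## VII. Derivation of the basic inequality

For $r,x>0$ define

$$G(r,x)=\sqrt{x^2+2rx}-x .$$

This function is homogeneous of degree one and increasing in each variable. Its derivative $\partial_rG=(1+2r/x)^{-1/2}$ decreases in $r$ and increases in $x$. Thus $G$ is concave in $r$ and supermodular.

**Lemma 1.** *For positive $\rho,\sigma,x,y$,*

$$\sigma\,G(\rho,x)+\rho\,G(\sigma,y)\le\rho\sigma+xy .$$

**Proof.** By homogeneity take $\rho=\sigma=1$. Put $p=G(1,x)$ and $q=G(1,y)$. Both lie in $(0,1)$, and $x=p^2/[2(1-p)]$, $y=q^2/[2(1-q)]$. The claim $p+q-1\le xy$ becomes

$$4(1-p)(1-q)(p+q-1)\le p^2q^2 .$$

This is $4ab\le(a+b)^2$ with $a=(1-p)(1-q)$ and $b=p+q-1$. ∎

Multiplying by $A_{ia}$ and summing, we obtain for every ranking $(x,y)$

$$\sum_ih_iG(\rho_i,x_i)+\sum_ag_aG(\sigma_a,y_a)\le E(\rho,\sigma)+E(x,y).\tag{7}$$

The next lemma realizes $G/\kappa$ by admissible mean ranks, at a controlled cost in entropy.

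**Lemma 2.** *Let $X,X'$ be DS matrices, and let $\rho$ be the mean ranks of $X$. There is a DS matrix $X''$, with mean ranks $\rho''$, such that*

$$\kappa\rho''_i\le\sum_lX'_{il}\,G(\rho_i,l)\quad\text{for all }i,\qquad D(X'')\le D(X)+D(X').$$

**Proof.** First consider a permutation $\tau$ and a set $S$ of $s$ indices. By monotonicity, replacing the two arguments of $G(k,\tau(k))$ by their relative ranks within $S$ can only lower the sum over $S$. By supermodularity, the sum is then smallest when the two orders are opposite. Hence

$$\sum_{k\in S}G(k,\tau(k))\ge\sum_{k=1}^sG(k,s+1-k)=(s+1)\sum_{k=1}^s\sqrt{1-\Big(\frac k{s+1}\Big)^2}-\frac{s(s+1)}2 .$$

The $k$-th smallest of $s$ independent uniform variables on $[0,1]$ has mean $k/(s+1)$. Since $\sqrt{1-t^2}$ is concave, Jensen's inequality bounds the sum of square roots below by $s\int_0^1\sqrt{1-t^2}\,dt=s\pi/4$. Therefore

$$\sum_{k\in S}G(k,\tau(k))\ge\kappa\,\frac{s(s+1)}2 .$$

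Integrating over the level sets of any $h\ge0$ and using (3) gives $\sum_kh_kG(k,\tau(k))\ge\kappa\Lambda(h)$. By the separating hyperplane theorem, the vector with entries $G(k,\tau(k))/\kappa$ dominates a convex combination of permutations. So there is a DS matrix $T^\tau$ with

$$\kappa\sum_mT^\tau_{km}\,m\le G(k,\tau(k))\quad\text{for all }k.$$

Now choose $i$ uniformly. Given $i$, draw $k$ and $l$ independently from row $i$ of $X$ and of $X'$. The pair $(k,l)$ has law $X^tX'/N$. By Birkhoff's theorem, this is the law of $(k,\tau(k))$ for a random permutation $\tau$ independent of $k$.

Draw $\tau$ from its conditional law given $(k,l)$, and then draw $m$ from row $k$ of $T^\tau$. The variable $m$ is uniform, so $X''_{im}=\Pr(m\mid i)$ is DS. Its conditional mean given $(i,k,l)$ is at most $G(k,l)/\kappa$. Concavity in $k$ gives the first claim.

For the second, note that $D(X)=N\,I(i;k)$, where $I$ is mutual information, and similarly for $X'$ and $X''$. Data processing and the conditional independence of $k$ and $l$ give

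$$I(i;m)\le I(i;k,l)\le I(i;k)+I(i;l).\qquad∎$$

**Proof of (5).** Let $(x,y)$ be an optimal ranking and take $X'$ to be the permutation matrix of $x$. Then

$$\kappa\Lambda(h)\le\kappa\,h\cdot\rho''\le\sum_ih_iG(\rho_i,x_i).$$

Add the corresponding inequality for the columns and apply (7). ∎

## VIII. Derivation of the free-energy bound

We first locate the mean ranks produced by an update.

**Lemma 3.** *Let $X$ be given by (2), with $h\ge0$.*

*(a) $1/\rho_i\le\beta h_i+2/N$.*

*(b) If $h_i>0$, then $\rho_i\le\mathcal N(h_i/2)+\frac12+2/(\beta h_i)$.*

*(c) Suppose that every field in a set $S$ of $s$ rows exceeds every other field by at least $\Delta$, and that $\omega=e^{-\beta\Delta}\le1/9$. Then*

$$0\le\sum_{i\in S}\rho_i-\frac{s(s+1)}2\le6\sqrt\omega .$$

**Proof.** (a) Since $1/v_k=\sum_ju_je^{-\beta h_jk}$, the sequence $v_k$ is nondecreasing. So $\rho_i$ is at least the mean of the law proportional to $e^{-\beta h_ik}$ on $\{1,\dots,N\}$. That is the law of the ceiling of an exponential variable conditioned to lie in $[0,N]$. With $t=N\beta h_i$,

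$$\rho_i\ge N\Big(\frac1t-\frac1{e^t-1}\Big)\ge\frac N{2+t},$$

where we used $e^t-1\ge t+t^2/2$. The case $t=0$ is immediate.

(b) Equation (2) gives the exchange identity

$$X_{ik}X_{jl}=X_{il}X_{jk}\,e^{-\beta(h_i-h_j)(k-l)}.\tag{8}$$

Because columns sum to one, $\rho_i=1+\sum_j\sum_{l<k}X_{ik}X_{jl}$. The term $j=i$ is at most $1/2$. Each other $j$ with $h_j>h_i/2$ contributes at most $1$. By (8), all remaining $j$ together contribute at most

$$\sum_lX_{il}\sum_{k>l}e^{-\beta h_i(k-l)/2}\le\frac2{\beta h_i}.$$

(c) Put $a_k=\sum_{i\in S}X_{ik}$. Summing (8) over $i\in S$ and $j\notin S$ gives

$$a_k(1-a_l)\le\omega^{k-l}a_l(1-a_k)\qquad(l<k).$$

Let $\mu=\sum_{k>s}a_k=\sum_{l\le s}(1-a_l)$. Summing over $l\le s<k$ gives $\mu^2\le\omega/(1-\omega)^2$, so $\mu\le1/2$. The same inequality then bounds both $a_{s+1+j}$ and $1-a_{s-j}$ by $2\mu\omega^j$. The quantity in (c) equals

$$\sum_{k>s}(k-s)a_k+\sum_{l\le s}(s-l)(1-a_l)\le\frac{4\mu}{(1-\omega)^2}\le6\sqrt\omega .\qquad∎$$

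We also use two published inequalities for permanents.

- An $N\times N$ DS matrix has permanent at least $N!/N^N$ [15].
- For a uniformly random permutation $x$ and nonnegative functions $f_i$, the mean of $\prod_if_i(x_i)$ is at most $\prod_i\big(N^{-1}\sum_kf_i(k)^2\big)^{1/2}$ [16].

**Proof of Theorem 2.** Absorb $\beta$ into $A$, so that $\beta=1$. By the Gibbs variational principle, $F^*$ is the minimum, over laws on rankings, of the mean cost plus the relative entropy with respect to the uniform law.

*Lower bound.* Since $X$ is positive, the maximum-entropy law on permutations with marginals $X$ is proportional to $\prod_iW_{ix_i}$ for some positive matrix $W$. By scaling [6] we may take $W$ to be DS. The entropy of this law is

$$\ln\operatorname{per}W-\sum_{i,k}X_{ik}\ln W_{ik}\ge\ln\frac{N!}{N^N}-\sum_{i,k}X_{ik}\ln X_{ik}.$$

Its relative entropy is thus at most $D(X)$. Taking its product with the analogous law for $Y$ gives $F^*\le F(X,Y)$.

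*Upper bound.* Let $(x,y)$ follow the true Gibbs law, with averages denoted by $\langle\cdot\rangle$ and marginal matrices $X',Y'$. Write

$$E=E(\rho,\sigma),\qquad\mathcal E=\langle E(x,y)\rangle,\qquad D'=D(X')+D(Y').$$

Apply Ref. [16] with $f_i(k)=\sqrt{NX'_{ik}}$, and likewise for the columns. By the variational principle, the Gibbs law then has relative entropy at least $D'/2$. Hence

$$F^*\ge\mathcal E+D'/2.\tag{9}$$

If $D'_i$ is the contribution of row $i$ to $D(X')$, the same principle gives, for any function $f$,

$$\langle f(x_i)\rangle\le D'_i+\ln\Big(\frac1N\sum_ke^{f(k)}\Big).\tag{10}$$

*Step 1: the energy.* Compare the minimizer $X$ with the matrix $X''$ of Lemma 2. This gives $E\le h\cdot\rho''+D(X')$. Add the inequality for the columns and use the average of (7):

$$E\le\alpha(\mathcal E+\kappa D').\tag{11}$$

*Step 2: the entropy in terms of the fields.* Let $z_i$ be exponential with rate $w_i=h_i+1/N$, and put $H(z)=\sum_j\Pr(z_j\le z)$. For uniform $i$, the variable $H(z_i)$ is uniform on $(0,N)$. The laws of $\lceil H(z_i)\rceil$ therefore form a DS matrix $\tilde X$, whose mean ranks satisfy

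$$\tilde\rho_i\le1+\sum_j\frac{w_j}{w_i+w_j}.$$

It follows that

$$h\cdot\tilde\rho\le\sum_ih_i+\sum_{i,j}\min(h_i,h_j)+\sum_i\frac{h_i}{w_i}=2\Lambda(h)+\sum_i\frac{h_i}{w_i}.$$

Mutual information is at most the average relative entropy with respect to any fixed law. Choosing the exponential law of rate $1/N$, we get

$$D(\tilde X)\le\sum_i\Big[\ln(1+Nh_i)-\frac{h_i}{w_i}\Big].$$

Since $X$ is the minimizer and $\Lambda(h)\le E$,

$$D(X)\le E+\sum_i\ln(1+Nh_i).\tag{12}$$

*Step 3: the fields in terms of the true ranks.* Use (10) with $f(k)=-2\ln(1+h_ik)$, and bound the sum by an integral. This yields

$$\ln(1+Nh_i)\le D'_i+2\langle\ln(1+h_ix_i)\rangle .$$

Put $e_i=h_i\rho_i$, $U_i=x_i/\rho_i$ and $\ln_+=\max(\ln,0)$. Lemma 3(a) gives $(1-e_i)U_i\le2$. Thus $1+e_iu\ge\max(1,u-1)$ for $0\le u\le U_i$, and

$$\ln(1+h_ix_i)=\int_0^{U_i}\frac{e_i\,du}{1+e_iu}\le e_i(2+\ln_+U_i).$$

As $\sum_ie_i=E$, inequality (12) becomes

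$$D(X)\le5E+D(X')+2\sum_ie_i\langle\ln_+U_i\rangle.\tag{13}$$

*Step 4: true ranks much smaller than mean ranks.* We claim that

$$\sum_ie_i\langle\ln_+(1/U_i)\rangle\le18E+8D(X').\tag{14}$$

Using (10) with $f(k)=\frac12\ln(N/k)$ gives $\langle\ln(N/x_i)\rangle\le2D'_i+2\ln2$. So the rows with $e_i\le4$ contribute at most $2E+8D(X')$.

For a row with $e_i>4$, Lemma 3(b) gives $\rho_i\le2\mathcal N(h_i/2)+1$. Fix $s>0$ and put $m=2\mathcal N(s/2)+1$. The ranks $x_i$ are distinct, so

$$\sum_{i:\,e_i>4,\ h_i>s}\rho_i\ln_+\frac{\rho_i}{x_i}\le m\ln\frac{m^m}{m!}\le m(m-1)\le4\,\mathcal N(s/2)\,[\mathcal N(s/2)+1].$$

Integrating over $s$ and using (3), these rows contribute at most $16\Lambda(h)\le16E$. This proves (14).

*Step 5: conclusion.* Define $e_a=g_a\sigma_a$ and $V_a=y_a/\sigma_a$ for the columns. Then

$$\sum_ie_i\ln U_i+\sum_ae_a\ln V_a=\sum_{i,a}A_{ia}\rho_i\sigma_a\ln(U_iV_a)\le E(x,y)-E .$$

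Since $\ln_+U=\ln U+\ln_+(1/U)$, inequality (14) and its column version give

$$\sum_ie_i\langle\ln_+U_i\rangle+\sum_ae_a\langle\ln_+V_a\rangle\le\mathcal E+35E+8D'.$$

Insert this in (13) and its column version, and then use (11) and (9):

$$F(X,Y)\le81E+2\mathcal E+17D'\le575\,\mathcal E+344\,D'\le700\,F^*.\qquad∎$$

## IX. Construction of the worst-case networks

**Lemma 4.** *Let $b\in\{0,\frac12\}$, $w_i=i-b$ and $\varepsilon>0$. For large $n$ there is a positive symmetric rational $n\times n$ matrix $C$ such that $Cw$ is strictly decreasing and*

$$w^tCw>(\alpha-\varepsilon)\,\bar w^tC\bar w,\qquad\text{where }\bar w_i=w_{n+1-i}.$$

**Proof.** Let $i(t)$ be the quantile function of the law $p_i=w_i/\sum_jw_j$. Let $P_{ia}$ be the joint law of $(i(t),i(1-t))$ for uniform $t\in(0,1)$. Set $C_{ia}=P_{ia}/(w_iw_a)$. Then $Cw$ is constant, $w^tCw=1$, and

$$\bar w^tC\bar w=\int_0^1\frac{\bar w_{i(t)}\,\bar w_{i(1-t)}}{w_{i(t)}\,w_{i(1-t)}}\,dt .$$

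We have $i(t)/n\to\sqrt t$ and $w_{i(t)}\ge n\sqrt{t/8}$. By dominated convergence, the integral tends to (6), which equals $1/\alpha$.

Adding a small positive multiple of $\bar w\bar w^t$ makes $C$ positive and $Cw$ strictly decreasing. All the inequalities are now strict, so they survive a symmetric rational approximation. ∎

### Binary networks

**Proof of Theorem 3(a).** Take $b=\frac12$ and scale $C$ so that its entries are at most one. Choose a large even $m$ such that every $mC_{ia}/2$ is an integer.

Replace each entry of $C$ by an $m\times m$ binary block. To build it, take a circulant matrix of order $m/2$ with $mC_{ia}/2$ ones in each line, and extend it by reflection in both directions. Each line of the block has $mC_{ia}$ ones, at mean position $(m+1)/2$.

In the natural order, each species in group $i$ has field

$$m^2\sum_aC_{ia}\Big(w_a+\frac1{2m}\Big).$$

For large $m$ this decreases in $i$, so the natural order is a zero-temperature solution. Its cost is $m^4(w^tCw+o(1))$. Reversing the order of the groups on both sides costs $m^4(\bar w^tC\bar w+o(1))$. ∎

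### Annealing

We add many weakly linked species. While their ranks still fluctuate, they push the other species into the poor order. In the ground state they cost almost nothing.

**Proof of Theorem 3(b).** Take $C$ from Lemma 4 with $b=0$. Let $\gamma$ be the smallest gap in the sequence $(Cw)_1>\dots>(Cw)_n>0$. Choose $0<\eta<1/2$ so that these gaps remain at least $\gamma/2$ when each $w_a$ is changed by at most $\eta$. Scale $C$, and with it $\gamma$, so that $6e^{-\beta_0\gamma/8}\le\eta$. Let $c_0$ be the largest row sum of $C$.

Each side of the network has $N$ species: $n$ *core* species, $K$ *auxiliary* species, and isolated species. The two cores are linked by $C$. Core species $i$ is also linked to every auxiliary species on the opposite side, with weight $\delta(n+1-i)$. Choose $K$, then $\delta>0$, then $N$, so that

$$K\ge\max\{8n^2,\ 8\beta_1n^3(4nc_0+\gamma)\},$$

$$4\delta n^2K<\min\Big\{\frac\gamma4,\ \frac1{16\beta_1n^2}\Big\},\qquad N\ge\max\Big\{n+K,\ \frac2{\beta_0\delta n^2}\Big\}.$$

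Placing the reversed core first and the auxiliary species next gives

$$E^*\le\bar w^tC\bar w+2\delta n^3K(n+K).$$

We take $\delta$ small enough that, in addition, $w^tCw\ge(\alpha-\varepsilon)E^*$.

Call a state *trapped* if every core species $i$, on both sides, has mean rank within $\eta$ of $i$. A trapped integer ranking costs at least $w^tCw$. It therefore suffices to prove two claims.

*Updates with $\beta\ge\beta_0$ preserve trapped states.* In a trapped state, the core fields decrease with gaps at least $\gamma/2$, and the last is at least $\gamma/2$. The auxiliary links only enlarge these gaps. Every other field is at most $\delta n^2(n+1)<\gamma/4$.

Apply Lemma 3(c), with $\Delta=\gamma/4$, to the first $s$ core species for $s=1,\dots,n$. Each partial sum of their new mean ranks exceeds its minimum by an amount in $[0,\eta]$. Taking differences shows that the new state is trapped. At $\beta=\infty$ this is immediate.

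*Every solution with $\beta\in[\beta_0,\beta_1]$ is trapped.* Let $R$ be the largest mean rank of a core species on either side. Auxiliary fields are at most $\delta n^2R$. By Lemma 3(a) and the choice of $N$, auxiliary mean ranks are at least $1/(2\beta\delta n^2R)$. On either side, the auxiliary links thus contribute $(n+1-i)\Theta$ to the field of core species $i$, where

$$\Theta\ge\frac K{2\beta n^2R}.\tag{15}$$

For a core species, the last term in Lemma 3(b) is therefore at most $4n^2R/K\le R/2$. Only $n+K$ species on each side have a positive field. Hence $R\le n+K+\frac12+R/2$, which gives $R\le4K$.

Now (15) gives $\Theta\ge1/(8\beta_1n^2)$, while auxiliary fields are at most $4\delta n^2K<\Theta/2$. So only core species are counted in Lemma 3(b), and the bound improves to $R\le2n+1\le4n$.

Using (15) once more, we get $\Theta\ge4nc_0+\gamma$. The matrix $C$ contributes between $0$ and $4nc_0$ to each core field. The core fields therefore decrease with gaps at least $\gamma$, and exceed all other fields by at least $\gamma/2$. By Lemma 3(c), the solution is trapped. ∎
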